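\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\kk}{\mathsf{k}}

\title{On the Time Exponent of Self-Attention\\ for Every Piecewise Monotone Score Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-attention takes linear time when its score function is a polynomial of fixed degree. When the score function is exponential, even a multiplicative approximation takes quadratic time under the Strong Exponential Time Hypothesis (SETH). We determine the time exponent of multiplicative approximation for all nonnegative score functions with a bounded number of monotone pieces. It is governed by one number, the \emph{contrast} $R$, which measures how much the maximum of the function over an interval can grow when the interval is dilated. With $n$ tokens, window $w$, subpolynomial head dimension and multiplicative error $\mu\ge n^{-o(1)}$, the cost is $n\cdot\min\{w,\,1+(1-\mu)R\}$, up to arbitrarily small powers of $n$. The upper bound samples keys from a distribution computed without evaluating the score function. The matching lower bound assumes SETH and holds in dimension $n^{\delta}$ for every $\delta>0$. Every exponent between $1$ and $2$ occurs. The same quantity determines, unconditionally, how far the keys and values can be compressed.
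\end{abstract}

\section{Introduction}

\paragraph{Motivation.} A self-attention layer weights the $j$th value, as seen from the $i$th token, by $f(\ip{Q_i}{K_j})$. The usual score function $f$ is the exponential~\cite{vaswani}, but many replacements have been tried. Duman Keles, Wijewardena and Hegde~\cite{keles} studied this general form and located two extremes. For exponential $f$, SETH rules out subquadratic time even with multiplicative error $\mu=1-1/\poly(n)$, and an analogous bound holds for sliding windows. For polynomial $f$ of fixed degree, linear time suffices. They suggested that the territory between these cases deserves a closer look.

One might expect that territory to split into easy and hard functions. But consider the function that grows like $x^2$ to the right of the origin and like $|x|$ to the left, on scores of size at most $\sqrt n$. Its values span a factor of $n$, so uniform sampling saves nothing. It is also too lopsided for the known sparsifiers of symmetric losses. As we will see, the complexity of its attention layer is $n^{3/2}$. This suggests a quantitative question:
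\begin{quote}
\emph{Can the time exponent of self-attention be read off from the graph of its score function?}
\end{quote}

\paragraph{Our contributions.} We show that it can, whenever the graph has a bounded number of valleys. Take an interval $I$ of scores and a score $x$ that lies within a small power of $n$ interval lengths from $I$. The \emph{contrast} $R$ of $f$ is the largest possible value of $f(x)/\max_I f$; see Definition~\ref{def:contrast} for the precise version. Suppose that $R\approx n^{\rho}$, that the window has size $w\approx n^{\sigma}$, and that the multiplicative error $\mu\geq n^{-o(1)}$ satisfies $1-\mu\approx n^{-\xi}$. Our main result, Corollary~\ref{cor:main}, is that the time exponent equals
\begin{equation}\label{eq:main}
1+\min\{\sigma,\ \max\{0,\ \rho-\xi\}\}.
\end{equation}
The algorithm covers every head dimension $n^{o(1)}$. The lower bound assumes SETH and holds in dimension $n^\delta$ for every $\delta>0$. The function may depend on $n$, and it need not be symmetric, smooth or strictly positive.

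For full attention with constant error, the exponent is $1+\min\{1,\rho\}$, with or without row normalization. Table~\ref{tab:summary} gives examples. Formula~\eqref{eq:main} also gives the price of accuracy: relaxing the approximation ratio by a factor $\alpha$ is worth exactly as much as dividing the contrast by $\alpha$. Finally, the optimal time per token equals the optimal size of a compressed key--value cache, and the bounds on that size need no conjecture (Theorem~\ref{thm:memory}).

\begin{table}[t]
\centering
\caption{Time exponents for full attention with constant error, on integer scores $|x|\le N=\lfloor n^\theta\rfloor$. The contrasts are computed in Appendix~\ref{app:examples}.}
\label{tab:summary}
\medskip
\begin{tabular}{clcc}
\toprule
&Score function & $\rho$ & Time exponent\\
\midrule
1& $|x|^p$, $\log(1+x^2)$, $\min\{1,|x|\}$, $|x^2-N|$ & $0$ & $1$\\
2& $(1+x)^p$ for $x\ge0$, $(1-x)^{p'}$ for $x<0$; $p\ge\max\{p',0\}$ & $(p-p')\theta$ & $\min\{2,1+(p-p')\theta\}$\\
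3& StableMax~\cite{prieto} (row 2 with $p=1$, $p'=-1$) & $2\theta$ & $\min\{2,1+2\theta\}$\\
4& $1/(1+x^2)$ & $2\theta$ & $\min\{2,1+2\theta\}$\\
5& $e^x$, ReLU, sigmoid, softplus & $\infty$ & $2$\\
6& $n^{cx/N}$ (softmax with logits in $[-c\ln n,c\ln n]$) & $2c$ & $\min\{2,1+2c\}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques.} For the lower bound, we encode an Orthogonal Vectors instance so that non-orthogonal pairs score inside $I$ and an orthogonal pair scores exactly $x$. The difficulty is that $I$ may contain only constantly many integers while $x$ is polynomially far away. We obtain such an encoding by amplifying Rubinstein's algebraic-geometry protocol~\cite{rubinstein} with a disperser.

For the upper bound, we replace each key by its vector of low-degree monomials and compute barycentric spanners~\cite{awerbuch} of random subsets of the keys. If a key is covered by a spanner, no low-degree polynomial can separate its score from the scores of the spanner. A lemma about polynomials in one variable then shows that its weight exceeds theirs by at most the contrast. This yields sampling probabilities that do not depend on the query.

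\section{Related work}

\textbf{Hardness of self-attention.} After~\cite{keles}, Alman and Song~\cite{almansong} found the entry size at which high-accuracy softmax attention passes from almost linear to quadratic time. Gupta et al.~\cite{gupta} treated large entries in low dimension, and Haverbeck et al.~\cite{haverbeck} extended hardness at the Alman--Song threshold to every nontrivial constant error. These results concern the exponential function. Row 6 of Table~\ref{tab:summary} is not directly comparable to them: it gives the exponent for each value of $c$, but it constrains logits rather than entries and allows a larger dimension.

\textbf{Classifying kernels.} The closest classification is that of Alman, Chu, Schild and Song~\cite{acss}, for kernels $f(\|u-v\|^2)$. They characterize high-accuracy multiplication by approximate degree. For constant-accuracy sparsification, they give an algorithm for multiplicatively Lipschitz $f$ and a lower bound for decreasing $f$, with a gap between the two. They also sparsify the inner-product kernel $|\ip uv|$. Density estimation for smooth distance kernels is studied in~\cite{bcis}. We know of no earlier result with matching time exponents across a general class of score functions.

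\textbf{Sensitivity sampling.} Our algorithm is a form of sensitivity sampling~\cite{langberg}. Musco et al.~\cite{musco} and Jambulapati et al.~\cite{jlls} sparsify sums $\sum_j f(\ip q{K_j})$ when $f$ is essentially symmetric, increasing in $|x|$ and of controlled growth. Kannan et al.~\cite{kannan} apply sensitivities to attention. These works account for the standard examples with $\rho=0$. It is also observed in~\cite{jlls} that gluing $x^2$ to $|x|$ prevents sparsification when scores are unbounded; row 2 quantifies this. Deriving sensitivities from coresets for the maximum is an idea of Varadarajan and Xiao~\cite{varadarajan}, and estimating importance from random subsets appears in~\cite{clarkson,cohen,musco}. What we add is a bound in terms of the contrast, for asymmetric functions with several valleys, and its tradeoff with $\mu$.

\textbf{Fine-grained complexity.} Gap versions of Orthogonal Vectors come from the distributed PCPs of Abboud, Rubinstein and Williams~\cite{arw}, refined by Rubinstein~\cite{rubinstein} and Chen~\cite{chen}. Chen already obtains polynomial gaps. We need in addition that the smaller inner products be bounded by a constant. Error reduction by dispersers, which we use for this purpose, goes back to Sipser~\cite{sipser}.

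\section{Notations and Preliminaries}

Logarithms are to base $2$, and $n$ is assumed large. An \emph{interval} is a nonempty set of consecutive integers, and its length is $|I|=\max I-\min I$. The $i$th row of $Q$ is $Q_i$, and $|V|$ is the entrywise absolute value of $V$.

\subsection{Background on Self-Attention}

Fix an integer $\beta\ge1$. A \emph{score function} specifies, for each $n$, an interval $J\subseteq[-n^\beta,n^\beta]$ and a map $f:J\to\R_{\ge0}$. An input consists of $Q,K\in\Z^{n\times d}$ and $V\in\Z^{n\times d_v}$ with $d,d_v\le n$. Its entries have absolute value at most $n^\beta$, and all scores $\ip{Q_i}{K_j}$ lie in $J$. More generally, a query is \emph{admissible} for a set of keys if it meets these conditions. Fixed-point inputs with $O(\log n)$ bits are included, since the scale and temperature can be absorbed into $f$.

For an integer window $2\le w\le 2n$, put
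\[
S_{ij}=\begin{cases}f(\ip{Q_i}{K_j})&\text{if }|i-j|\le w/2,\\0&\text{otherwise.}\end{cases}
\]
Full attention is the case $w=2n$.

\begin{defn}[Multiplicative approximation]
For $0<\mu<1$, a \emph{$\mu$-approximation} of self-attention is a matrix $\hat Y$ with $|\hat Y-SV|\le\mu\, S|V|$ entrywise. For \emph{normalized} self-attention, each row of $S$ is first divided by its sum, which is assumed positive.
\end{defn}

For $V\ge0$ this is the element-wise multiplicative approximation of~\cite{keles}. For signed $V$ it is the error that results from approximating each entry of $S$ multiplicatively.

Algorithms may be randomized and must succeed with probability $2/3$. We assume that $J$, $w$ and $\mu$ have $O(\log n)$-bit descriptions computable in polylogarithmic time. We also assume that $f$ can be evaluated in floating point, to any inverse-polynomial relative error, in polylogarithmic time. Arithmetic on values of $f$ is written as exact; the constants below leave room for rounding.

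\subsection{Valleys and Contrast}

\begin{defn}[Valleys]
A score function has \emph{at most $\nu$ valleys} if, for all $n$ and $t$, the set $\{x\in J:f(x)\le t\}$ is a union of at most $\nu$ intervals.
\end{defn}

A function with $\nu$ monotone pieces has at most $\nu$ valleys.

\begin{defn}[Contrast]\label{def:contrast}
For an integer $g\ge1$, a \emph{$g$-pair} $(I,x)$ consists of an interval $I\subseteq J$ and a point $x\in J$ with
\[
|I|\ge g\qquad\text{and}\qquad\dist(x,I)\le n^{1/g}|I|.
\]
The \emph{contrast} $R_g=R_g(n)$ is the least $R\ge1$ such that $f(x)\le R\max_I f$ for all $g$-pairs, or $\infty$ if there is no such $R$. The function has \emph{contrast exponent} $\rho\in[0,\infty]$ if $\liminf_n\log_nR_g$ and $\limsup_n\log_nR_g$ both tend to $\rho$ as $g\to\infty$.
\end{defn}

The contrast is nonincreasing in $g$. Our theorems are stated in terms of $R_g$ and
\[
W_g=\min\{w,\ 1+(1-\mu)R_g\},
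\]
so they apply even when $\rho$ does not exist.

\subsection{SETH and OVP}

SETH~\cite{seth} asserts that for every $\epsilon>0$ there is a $k$ such that no randomized algorithm solves $k$-SAT on $m$ variables in time $O(2^{(1-\epsilon)m})$. The Orthogonal Vectors Problem (OVP) asks whether two sets $\mathcal A,\mathcal B$ of $M$ binary vectors contain $a\in\mathcal A$ and $b\in\mathcal B$ with $\ip ab=0$.

\begin{fact}[\cite{williams}]\label{fact:ov}
If SETH holds, then for every $\epsilon>0$ there is $c\geq 1$ such that OVP in dimension $c\log M$ has no randomized $O(M^{2-\epsilon})$-time algorithm.
\end{fact}

\begin{defn}[Time exponent]
An attention problem has \emph{time exponent} $\tau$ if both of the following hold.
\begin{enumerate}[nosep,leftmargin=*]
\item For every $\epsilon>0$ there is $\delta>0$ such that it can be solved in time $O(n^{\tau+\epsilon})$ when $d,d_v\le n^\delta$.
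\item Under SETH, for all $\epsilon,\delta>0$, it cannot be solved in time $O(n^{\tau-\epsilon})$ when $d\le n^\delta$ and $d_v=1$.
\end{enumerate}
\end{defn}

\section{Hardness of Computing Self-Attention with a Given Contrast}

The results of this section make no assumption on the number of valleys.

\subsection{A Gap Adaptation of OVP}

The following encoding separates orthogonal from non-orthogonal pairs by a polynomial factor, while confining the latter to constantly many values. Its proof is in Appendix~\ref{app:gap}.

\begin{lemma}\label{lem:gap}
For all $c\ge1$ and $\eta>0$ there are an integer $T\ge1$ and $\gamma>0$ with the following property. Given $n$ and an integer $1\le\Lambda\le n^\gamma$, a randomized algorithm constructs a set $\Pi$ and maps
\[
u_\pi\ (\pi\in\Pi),\ v:\{0,1\}^{\lceil c\log n\rceil}\to\{0,1\}^{d'},\qquad\text{with } |\Pi|,\,d'\le n^\eta.
\]
The construction, and each evaluation of a map, take time $O(n^{2\eta})$. Moreover:
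\begin{enumerate}[nosep,leftmargin=*]
\item $0\le\ip{u_\pi(a)}{v(b)}\le\Lambda$ for all $a,b,\pi$.
\item If $\ip ab=0$, then $\ip{u_\pi(a)}{v(b)}=\Lambda$ for some $\pi$.
\item With probability $1-o(1)$, we have $\ip{u_\pi(a)}{v(b)}\le T$ simultaneously for all $\pi$ and all $a,b$ with $\ip ab\ne0$.
\end{enumerate}
\end{lemma}

\subsection{Vector Gadgets for a Pair $(I,x)$}

\begin{lemma}\label{lem:gadget}
In the setting of Lemma~\ref{lem:gap}, let $g\ge\max\{T+1,2/\gamma\}$, and let $(I,x)$ be a $g$-pair with $x\notin I$. Within the same time bounds one can construct $\Pi$, queries $\qq_\pi(a)$ with last coordinate $1$, and keys $\kk(b)$, all in $\Z^{d'+1}$ with entries bounded by $n^\beta$, such that:
\begin{enumerate}[nosep,leftmargin=*]
\item Every score $\ip{\qq_\pi(a)}{\kk(b)}$ lies in $J$.
\item If $\ip ab=0$, the score equals $x$ for some $\pi$.
\item With probability $1-o(1)$, all scores of non-orthogonal pairs lie in $I$.
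\end{enumerate}
\end{lemma}

\begin{proof}
Assume that $x>\max I$; the other case is its mirror image. Put
\[
\Delta=\Big\lfloor\frac{|I|}{T+1}\Big\rfloor\ge\frac{|I|}{2(T+1)},\qquad
\Lambda=\Big\lfloor\frac{x-\min I}{\Delta}\Big\rfloor .
\]
Then $1\le\Lambda\le2(T+1)(1+n^{1/g})\le n^\gamma$, so Lemma~\ref{lem:gap} applies. Let $x_0=x-\Delta\Lambda$, and define
\[
\qq_\pi(a)=(\Delta\, u_\pi(a),\,1),\qquad \kk(b)=(v(b),\,x_0).
\]
The score is $x_0+\Delta\ip{u_\pi(a)}{v(b)}$. Since $\min I\le x_0<\min I+\Delta$, it always lies in $[\min I,x]\subseteq J$. It equals $x$ when the inner product is $\Lambda$. It is less than $\min I+(T+1)\Delta\le\max I$ when the inner product is at most $T$.
\end{proof}

\subsection{Hardness of Unnormalized Self-Attention}

\begin{theorem}\label{thm:lower}
Suppose that SETH holds. For every score function, all $w=w(n)$ and $\mu=\mu(n)$, and all $\epsilon,\delta\in(0,1)$, there is $g$ such that no algorithm computes a $\mu$-approximation of self-attention in time $O(n^{1-\epsilon}W_g)$ on all inputs with $d\le n^\delta$ and $V\in\{0,1\}^{n\times1}$.
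\end{theorem}

\begin{proof}
Put $C=4\beta+1$, and let $c'$ be the constant of Fact~\ref{fact:ov} for the saving $\epsilon/(3C)$. Take $g$ from Lemma~\ref{lem:gadget} with $c=Cc'$ and $\eta=\min\{\epsilon/6,\delta/2\}$. Suppose the stated algorithm exists. It writes $n$ outputs, so $W_g=\Omega(n^\epsilon)$. Hence $m=\lfloor W_g/8\rfloor$ satisfies
\begin{equation}\label{eq:m}
m=\Theta(W_g)=\Omega(n^\epsilon),\qquad m\le w_0:=\lfloor w/2\rfloor,\qquad m\le(1-\mu)R_g/4 .
\end{equation}

Let $\mathcal A,\mathcal B$ be an OVP instance of size $M$ and dimension $c'\log M$. Set $n=\lceil M^{1/C}\rceil$, and pad the vectors with zeros to dimension $\lceil c\log n\rceil$. By exhaustive search, compute $R_g$ and a $g$-pair with
\[
f(x)>0\qquad\text{and}\qquad \max_If=f(x)/R_g,
\]
where the right side is $0$ if $R_g=\infty$. This takes $O(n^{4\beta})$ evaluations of $f$, hence time $O(M)$. Since $R_g>1$, we have $x\notin I$. Apply Lemma~\ref{lem:gadget}, and assume that its third conclusion holds.

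Mark $s=\lfloor(n+w_0)/(2w_0)\rfloor\ge1$ segments of $w_0$ consecutive positions, separated by gaps of $w_0$ positions. The window of a marked position contains its own segment and meets no other. Since $n<(2s+1)w_0\le3sw_0$, at least $n/3$ positions are marked.

Split $\mathcal A$ into $O(M/n)$ groups of $sw_0$ vectors, and $\mathcal B$ into $O(M/m)$ groups of $m$ vectors, repeating vectors to fill the last groups. For every pair of groups $\mathcal A',\mathcal B'$ and every $\pi\in\Pi$, form the following input. The marked positions receive the queries $\qq_\pi(a)$ for $a\in\mathcal A'$. Every segment receives all the keys $\kk(b)$ for $b\in\mathcal B'$, with value $1$. The remaining queries and keys are copies of these, and the remaining values are $0$. The exact output at the position of $a$ is
\[
Y_a=\sum_{b\in\mathcal B'}f(\ip{\qq_\pi(a)}{\kk(b)}).
\]
Run the algorithm $O(\log M)$ times on each input and take entrywise medians. With probability $1-o(1)$, all the results $\hat Y$ are $\mu$-approximations.

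\textbf{Case 1.} No orthogonal pair exists. Then all scores lie in $I$. By~\eqref{eq:m}, every marked output satisfies
\[
\hat Y_a\le 2m f(x)/R_g\le(1-\mu)f(x)/2.
\]

\textbf{Case 2.} An orthogonal pair exists. Then, for some input and some $a$, one of the scores in $Y_a$ equals $x$. Thus $\hat Y_a\ge(1-\mu)f(x)$.

Comparing the marked outputs with $\frac34(1-\mu)f(x)$ therefore decides OVP. Writing one input takes time $O(n^{1+2\eta})$, which is $O(n^{1-\epsilon+2\eta}m)$ by~\eqref{eq:m}. The same bound covers one run of the algorithm. The total time is
\[
O\Big(M+n^{\eta}\cdot\frac{M^2}{nm}\cdot n^{1-\epsilon+2\eta}m\log M\Big)=O(M^2n^{-\epsilon/2}\log M)=O(M^{2-\epsilon/(3C)}),
\]
contradicting Fact~\ref{fact:ov}.
\end{proof}

\subsection{Hardness of Normalized Self-Attention}

To control the denominator we add reference keys of known weight, as in~\cite{haverbeck}.

\begin{theorem}\label{thm:normalized}
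Suppose that SETH holds. For every score function, every $w=w(n)$, and all $\epsilon,\delta\in(0,1)$, there is $g$ such that no $O(n^{1-\epsilon}\min\{w,R_g\})$-time algorithm approximates normalized self-attention, for $d\le n^\delta$ and $V\in\{0,1\}^{n\times1}$, in either of the following senses:
\begin{enumerate}[nosep,leftmargin=*]
\item multiplicative error $\mu$, for a constant $\mu<1$;
\item additive error $\mu$ in each entry, for a constant $\mu<1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $g$, the pair $(I,x)$ and the gadgets as in Theorem~\ref{thm:lower}. Let $\kappa$ be a large integer constant, and put $m=\lfloor\min\{w,R_g\}/(4\kappa^2)\rfloor$. As before, the existence of the algorithm forces $m=\Omega(n^\epsilon)$.

Split $\mathcal A$ into groups of $n$ vectors and $\mathcal B$ into groups of $m$. For groups $\mathcal A',\mathcal B'$ and $\pi\in\Pi$, use the $n$ queries $\qq_\pi(a)$, and arrange the keys periodically. One period contains $\kappa$ copies of each $\kk(b)$, $b\in\mathcal B'$, with value $1$. It also contains one reference key $(0,\dots,0,x)$ with value $0$, whose score is always $x$.

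Every window contains at least $\lfloor w/2\rfloor\ge\kappa m+1$ consecutive positions. So it contains each position of the period $t$ or $t+1$ times, for some $t\ge1$. Its output is $F_1/(F_1+F_0)$, where $F_1$ is the total weight of the keys with value $1$, and $tf(x)\le F_0\le2tf(x)$.

\textbf{Case 1.} No orthogonal pair exists. Then $F_1\le2t\kappa m f(x)/R_g$, so every output is at most $1/(2\kappa)$.

\textbf{Case 2.} An orthogonal pair exists. Then some row of some input has $F_1\ge t\kappa f(x)$, so its output is at least $\kappa/(\kappa+2)$.

These bounds tend to $0$ and $1$ as $\kappa$ grows. Either kind of approximation therefore separates them for a suitable constant $\kappa$. The running time is bounded as in Theorem~\ref{thm:lower}.
\end{proof}

\paragraph{Remark.} For rows 2--5 of Table~\ref{tab:summary}, simpler gadgets give the same exponents in every dimension $\omega(\log n)$. See Appendix~\ref{app:examples}.

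\section{Sampling Approximations of Self-Attention}

We now match these lower bounds. Throughout this section $f$ has at most $\nu$ valleys, for a constant $\nu$. In the three lemmas, $g$ is fixed and $R$ is a finite upper bound on $R_g$. Their proofs are in Appendix~\ref{app:upper}. The first is the only place where the shape of $f$ matters.

\begin{lemma}\label{lem:poly}
There is a constant $r=r(\nu,\beta,g)$ with the following property. Let $X\subseteq J$ be nonempty and $x\in J$. Suppose that $|P(x)|\le2n\max_X|P|$ for every real polynomial $P$ of degree at most $r$. Then $f(x)\le R\max_Xf$.
\end{lemma}

Let $\phi_j\in\Z^D$ list all monomials of degree at most $r$ in the entries of $K_j$, where $D=\binom{d+r}{r}\le(d+1)^r$. We identify keys with their indices. A set $B$ of keys \emph{covers} the key $j$ if
\[
\phi_j=\sum_{b\in B}c_b\phi_b\qquad\text{with all }|c_b|\le2.
\]
The empty set covers nothing, because $\phi_j$ includes the monomial $1$. For a fixed admissible query $q$, write $f_j=f(\ip q{K_j})$.

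\begin{lemma}\label{lem:cover}
Suppose that $D\le n$.
\begin{enumerate}[nosep,leftmargin=*]
\item If $|B|\le D$ and $B$ covers $j$, then $f_j\le R\max_{b\in B}f_b$ for every admissible query.
\item Every set $G$ of keys has a subset $B$, called a \emph{spanner}, that covers all of $G$ and whose vectors $\phi_b$ are linearly independent. One can be found in time $(|G|+1)\poly(D,\log n)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:weights}
Suppose that $D\le n$, and let $U$ be a nonempty set of at most $n$ keys. In time $|U|\poly(D,\log n)$, and without evaluating $f$, a randomized algorithm computes weights $p_j>0$ for $j\in U$ and a list of $O(\log^2n)$ spanners, with the following properties.
\begin{enumerate}[nosep,leftmargin=*]
\item With probability at least $1-n^{-10}$, the total weight $\Gamma=\sum_{j\in U}p_j$ is $O(D\log^3n)$.
\item For each admissible query, the values $f_b$ on the spanners determine, in $O(D\log^2 n)$ operations, a number $E\geq 0$ with
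\[
f_j\le2Rp_jE\quad\text{for all }j\in U.
\]
For each fixed query, $E\le\sum_{j\in U}f_j$ with probability at least $1-n^{-10}$.
\end{enumerate}
\end{lemma}

An ordinary sensitivity bound would have the unknown sum $\sum_jf_j$ in place of $E$. Having the computable quantity $E$ there is what produces the factor $1-\mu$ below.

\begin{theorem}\label{thm:upper}
For every score function with at most $\nu$ valleys and every $g$, there are a constant $c$ and a randomized algorithm with the following guarantee. Given any $R\ge R_g$, it computes a $\mu$-approximation of self-attention, with probability at least $1-1/n$, in time
\[
O\Big(n\,d_v\cdot\min\Big\{w,\ \frac{1+(1-\mu)R}{\mu^2}\Big\}\cdot(d\log n)^c\Big).
\]
\end{theorem}

\begin{proof}
If the minimum is $w$, or if $D>n$, direct evaluation is fast enough. Assume neither holds.

We first estimate $F=\sum_{j\in U}f_j$ for a nonempty set $U$ of keys and one query. Apply Lemma~\ref{lem:weights}, and condition on an outcome with $\Gamma=O(D\log^3n)$ and $E\le F$. Draw $s$ independent keys $j_1,\dots,j_s$ with probabilities $p_j/\Gamma$, and put
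\[
Z=\frac\Gamma s\sum_{i=1}^s\frac{f_{j_i}}{p_{j_i}} .
\]
Each term $\Gamma f_{j_i}/p_{j_i}$ has mean $F$ and lies in $[0,2R\Gamma E]$. Therefore
\begin{equation}\label{eq:var}
\mathbb{E}Z=F,\qquad \operatorname{Var}Z\le\frac{2R\Gamma EF}{s}.
\end{equation}
If $F=0$, then $E=Z=0$ and the estimates below are exact. Suppose $F>0$.

\textbf{Case 1.} $\mu\le0.99$. Take $s=\lceil32R\Gamma/\mu^2\rceil$ and return $Z$. By~\eqref{eq:var} and Chebyshev's inequality, $|Z-F|\le\mu F/2$ with probability at least $3/4$.

\textbf{Case 2.} $\mu>0.99$. Put $\zeta=16(1-\mu)$, take $s=\lceil64\zeta R\Gamma\rceil$, and return $Z'=\max\{E,Z\}/8$. By Markov's inequality, $Z'\le F$ with probability at least $7/8$. If $E\ge\zeta F$, then $Z'\ge2(1-\mu)F$ always. Otherwise~\eqref{eq:var} gives $\operatorname{Var}Z\le F^2/32$. In that event $Z\ge F/2$ with probability at least $7/8$, and then $Z'\ge F/16\ge2(1-\mu)F$. So $2(1-\mu)F\le Z'\le F$ with probability at least $3/4$.

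In both cases $s=O\big(D\log^3n\cdot(1+(1-\mu)R)/\mu^2\big)$. The median of $O(\log n)$ repetitions is within $\mu F$ of $F$, with overall failure probability $O(n^{-10})$. The samples do not depend on the query. Answering a query takes $O(D\log^2n+s\log n)$ inner products and evaluations of $f$.

To compute attention, write $V=\sum_t2^t(V^{+,t}-V^{-,t})$, using the binary expansions of its positive and negative parts. There are $O(\log n)$ binary matrices $V^{\pm,t}$. For each of their columns and each dyadic block of positions, prepare the estimator for the set $U$ of positions in the block where that column is $1$. Each key belongs to $O(d_v\log^2n)$ such sets.

A window is a disjoint union of $O(\log n)$ dyadic blocks. Each entry of $SV$ is thus a combination of $O(\log^2n)$ sums $F$ with coefficients $\pm2^t$. The same combination with coefficients $2^t$ is the corresponding entry of $S|V|$. Replacing each sum by its estimate therefore gives error at most $\mu S|V|$. A union bound covers all the estimates, and the time bound follows from $D\le(d+1)^r$.
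\end{proof}

The proof applies unchanged whenever each query attends to an interval of positions, as under a causal mask.

\begin{corollary}\label{cor:main}
Let $f$ have a bounded number of valleys and contrast exponent $\rho$, and let $w=n^{\sigma+o(1)}$.
\begin{enumerate}[nosep,leftmargin=*]
\item If $\mu\ge n^{-o(1)}$ and $1-\mu=n^{-\xi+o(1)}$, then $\mu$-approximation of self-attention has time exponent $1+\min\{\sigma,\max\{0,\rho-\xi\}\}$.
\item Normalized self-attention has time exponent $1+\min\{\sigma,\rho\}$. This holds for every constant multiplicative error in $(0,1)$, and for additive error $\mu\max_{ij}|V_{ij}|$ with any constant $\mu\in(0,1/2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $R_g$ is nonincreasing in $g$, we have $\liminf_n\log_nR_g\ge\rho$ for every $g$. The lower bounds follow from Theorems~\ref{thm:lower} and~\ref{thm:normalized}, applied with $\epsilon/2$.

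If $\rho=\infty$, direct evaluation gives the upper bounds. Otherwise choose $g$ with $R_g\le n^{\rho+\epsilon/2}$ for large $n$, apply Theorem~\ref{thm:upper}, and take $\delta=\epsilon/(4c+4)$. For normalized attention, compute $\mu'$-approximations of $SV$ and $S\mathbf 1$ and divide. The result is a $2\mu'/(1-\mu')$-approximation, which meets either requirement for a small constant $\mu'$.
\end{proof}

The contrast also determines memory. A \emph{cache} is a randomized encoding of $K$ and $V\in\Z^{n\times1}$ from which, for any one admissible query $q$ supplied later, a $\mu$-approximation of $\sum_jf(\ip q{K_j})V_j$ can be recovered with probability $2/3$. Here we take $w=2n$.

\begin{theorem}\label{thm:memory}
For every $g$ there is a cache of $O(\mu^{-2}W_g(d\log n)^c)$ bits, for a constant $c$. For every $\delta>0$ there is $g$ such that every cache for dimension $d\le n^\delta$ needs $\Omega(\lfloor W_g/8\rfloor)$ bits.
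\end{theorem}

\begin{proof}
For the upper bound, apply the estimator of Theorem~\ref{thm:upper} to the support of each $V^{\pm,t}$. Store the spanners, the sampled keys with their weights, and $\Gamma$. In the cases where that proof evaluates directly, store the whole input.

For the lower bound, take $g$ from Lemma~\ref{lem:gadget} with $c=3$ and $\eta=\min\{\delta,1\}/2$. Put $m=\lfloor W_g/8\rfloor$ and assume $m\ge1$, so that $m\le(1-\mu)R_g/4$. Choose $(I,x)$ as in Theorem~\ref{thm:lower}, and fix gadgets satisfying all three conclusions of Lemma~\ref{lem:gadget}. Let $z_1,\dots,z_m$ be distinct strings of $\lceil\log n\rceil$ bits, with complements $\bar z_i$. The vectors $a_i=(z_i,\bar z_i)$ and $b_j=(\bar z_j,z_j)$, padded with zeros, are orthogonal exactly when $i=j$.

Give the keys $\kk(b_1),\dots,\kk(b_m)$ arbitrary values $V_j\in\{0,1\}$, and pad with copies of value $0$. For each $i$, some query $\qq_\pi(a_i)$ has score $x$ with the $i$th key and scores in $I$ with the other $m-1$. The recovered output is at least $(1-\mu)f(x)$ if $V_i=1$, and at most half of that if $V_i=0$. So the cache reveals any chosen one of $m$ bits with probability $2/3$. By the one-way communication bound for indexing~\cite{kremer}, this requires $\Omega(m)$ bits.
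\end{proof}

\section{Conclusions}

For piecewise monotone score functions, one ratio determines both the time and the memory needed to approximate self-attention. Polynomial and exponential scores are the endpoints of a continuous scale. At every point of that scale, sampling keys achieves the best time exponent that SETH allows. The bound on the number of valleys cannot be removed (Appendix~\ref{app:valleys}).

Three questions remain. First, we do not determine the exponent when $\mu$ is polynomially small, where our algorithm pays a factor $\mu^{-2}$. Second, the power of $d$ in Theorem~\ref{thm:upper} is large, so the result concerns the exponent of $n$ and is not yet a practical method. Third, the algorithm applies to scores $f(\|Q_i-K_j\|^2)$, since a squared distance is an inner product in two more dimensions. Distance kernels can be easier than their contrast suggests~\cite{bcis}, and we do not know the corresponding formula for them.

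\appendix
\section*{Appendix}

\section{Proof for the Gap Adaptation of OVP}\label{app:gap}

We use the following algebraic-geometry codes. The symbol $\circ$ denotes the coordinatewise product.

\begin{fact}[\cite{shum}; see {\cite[Theorem 2.4]{rubinstein}}]\label{fact:codes}
There are absolute constants $p_0,c_0$ with the following property. For every fixed prime $p\ge p_0$ and every large $s$, there are a length $s\le L\le c_0s$, a linear map $\Enc:\F_{p^2}^s\to\F_{p^2}^L$, and a linear code $\mathcal C\subseteq\F_{p^2}^L$ such that:
\begin{enumerate}[nosep,leftmargin=*]
\item The first $s$ coordinates of $\Enc(y)$ are $y$.
\item $\Enc(y)\circ\Enc(y')\in\mathcal C$ for all $y,y'$.
\item Distinct words of $\mathcal C$ agree in at most $0.9L$ positions.
\end{enumerate}
Computing $\Enc$ and testing membership in $\mathcal C$ take time $\poly(s)$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
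Choose an integer $\ell\ge p_0$ with $2c_0c\log(2\ell)/\ell\le\eta/3$, and a prime $p\in(\ell,2\ell]$. Set
\[
T=20\ell,\qquad\gamma=\min\{\eta/3,\ c/(20\ell^2)\}.
\]
Apply Fact~\ref{fact:codes} with $s=\lceil\lceil c\log n\rceil/\ell\rceil$. These choices give
\begin{equation}\label{eq:sizes}
p^{2(L+\ell)}=O(n^{\eta/3})\qquad\text{and}\qquad\Lambda\le2^{L/(20\ell)}.
\end{equation}

Following~\cite{rubinstein}, pad $a$ and $b$ with zeros, cut them into blocks $a^1,\dots,a^\ell$ and $b^1,\dots,b^\ell$ of length $s$, and put
\[
z(a,b)=\sum_{i=1}^\ell\Enc(a^i)\circ\Enc(b^i)\in\mathcal C .
\]
Each of its first $s$ coordinates is a sum of $\ell<p$ bits. So they all vanish exactly when $\ip ab=0$. Let $\Pi$ be the set of words of $\mathcal C$ whose first $s$ coordinates vanish. By~\eqref{eq:sizes}, $|\Pi|\le n^\eta$, and $\Pi$ can be listed in the stated time.

Let $e=\lceil L/\ell\rceil$. Draw $\Lambda$ independent uniform tuples $\mathcal T_1,\dots,\mathcal T_\Lambda\in\{1,\dots,L\}^e$, which we call tests. The coordinates of our vectors are pairs $(t,y)$, with $1\le t\le\Lambda$ and $y=(y^1,\dots,y^\ell)\in(\F_{p^2}^e)^\ell$. Define binary vectors by
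\begin{align*}
v(b)_{(t,y)}=1&\iff y^i=\Enc(b^i)|_{\mathcal T_t}\ \text{ for all }i,\\
u_\pi(a)_{(t,y)}=1&\iff \sum_{i=1}^{\ell}\Enc(a^i)|_{\mathcal T_t}\circ y^i=\pi|_{\mathcal T_t}.
\end{align*}
The dimension is at most $\Lambda p^{2(L+\ell)}\le n^\eta$, and each coordinate is computable in polylogarithmic time. The inner product $\ip{u_\pi(a)}{v(b)}$ counts the tests on which $z(a,b)$ and $\pi$ agree. This proves the first conclusion. Taking $\pi=z(a,b)$ proves the second.

If $\ip ab\ne0$, then $z(a,b)\ne\pi$ for every $\pi\in\Pi$, so these words agree on a set $A$ of at most $0.9L$ positions. Fix any set $A$ of at most that size. One test lies inside $A$ with probability at most $0.9^e\le2^{-0.15L/\ell}$. By~\eqref{eq:sizes}, the probability that at least $T$ tests do so is at most
\[
\big(\Lambda\,2^{-0.15L/\ell}\big)^T\le2^{-0.1LT/\ell}=2^{-2L}.
\]
There are at most $2^L$ sets $A$. The third conclusion therefore fails with probability at most $2^{-L}=o(1)$.
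\end{proof}

\section{Proofs of Lemmas for Sampling Approximations}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Put $r_0=\nu g$. For $i=1,\dots,\nu$, define
\[
m_i=g\big((\beta+1)r_{i-1}+2\big),\qquad r_i=r_{i-1}+m_i,
\]
and let $r=r_\nu$.

Write $t=\max_Xf$, and suppose that $f(x)>Rt$. The set $\{f\le t\}$ contains $X$, does not contain $x$, and is a union of at most $\nu$ intervals. Call such an interval \emph{short} if its length is less than $g$. The union $X_0$ of the short intervals has at most $r_0$ points.

List the other intervals as $I_1,\dots,I_k$, in order of their distances $\Delta_1\le\dots\le\Delta_k$ from $x$. Let $z_i$ be the point of $I_i$ nearest to $x$. Since $f(x)>R\max_{I_i}f$, the pair $(I_i,x)$ is not a $g$-pair. Hence $|I_i|<n^{-1/g}\Delta_i$. Consider
\[
P(y)=\prod_{z\in X_0}\frac{y-z}{x-z}\cdot\prod_{i=1}^k\Big(\frac{y-z_i}{x-z_i}\Big)^{m_i}.
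\]
This polynomial has degree at most $r$, vanishes on $X_0$, and satisfies $P(x)=1$. For $y\in I_i$, we bound its linear factors in three groups.
\begin{itemize}[nosep,leftmargin=*]
\item There are at most $r_{i-1}$ factors from $X_0$ and $I_1,\dots,I_{i-1}$. Each has absolute value at most $2n^\beta\le n^{\beta+1}$, because its denominator is a nonzero integer.
\item Each of the $m_i$ factors from $I_i$ has absolute value at most $|I_i|/\Delta_i<n^{-1/g}$.
\item Each factor from $I_l$ with $l>i$ has absolute value at most $3$, because $|y-z_l|\le|I_i|+\Delta_i+\Delta_l\le3\Delta_l$.
\end{itemize}
It follows that $|P(y)|\le3^rn^{(\beta+1)r_{i-1}-m_i/g}=3^rn^{-2}$. Thus $2n\max_X|P|<1=P(x)$ once $n>2\cdot3^r$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For a fixed query $q$ and a polynomial $P$ of degree at most $r$, the number $P(\ip q{K_j})$ is a linear function of $\phi_j$. If $B$ covers $j$, then
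\[
|P(\ip q{K_j})|\le2|B|\max_{b\in B}|P(\ip q{K_b})|.
\]
Since $|B|\le n$, Lemma~\ref{lem:poly} gives the first claim.

The second claim is the barycentric spanner construction of~\cite{awerbuch}. Start with $B\subseteq G$ whose vectors form a basis for the span of $\{\phi_j:j\in G\}$. While some $\phi_j$ with $j\in G$ has a coefficient $|c_b|>2$ in this basis, replace $b$ by $j$. This multiplies the Gram determinant by $c_b^2>4$. That determinant is a positive integer, and it is at most $(Dn^{2\beta r})^D$ by Hadamard's inequality. So there are $O(D\log n)$ replacements. Each is found by solving $|G|$ linear systems in exact arithmetic.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $H=\lceil\log n\rceil$ and $k=12H$. For $0\le l\le H$ and $1\le e\le k$, form $G_{l,e}$ by keeping each key of $U$ independently with probability $2^{-l}$. Compute a spanner $B_{l,e}$ of $G_{l,e}$.

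Let $l(j)$ be the largest $l$ for which each of $B_{l,1},\dots,B_{l,k}$ covers $j$. It exists because $G_{0,e}=U$. Put $p_j=2^{-l(j)}$. Testing whether a spanner covers a key takes one linear system, so the time bound holds.

\emph{Total weight.} For $B\subseteq U$ with $|B|\le D$, let $U_B$ be the set of keys of $U$ that $B$ does not cover. If $B_{l,e}=B$, then $G_{l,e}$ misses $U_B$. This has probability at most $\exp(-2^{-l}|U_B|)$. There are at most $(n+1)^D$ choices of $B$. Hence, except with probability $(H+1)k\exp(-k)\le n^{-10}$, every $B_{l,e}$ leaves at most $2^l(D\ln(n+1)+k)$ keys uncovered.

A key with $l(j)=l<H$ is left uncovered by some $B_{l+1,e}$. For each $l<H$, such keys therefore have total weight at most $2k(D\ln(n+1)+k)$. The keys with $l(j)=H$ have total weight at most $1$. Summing over $l$ gives $\Gamma=O(D\log^3n)$.

\emph{The number $E$.} With the maximum over an empty set taken to be $0$, define
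\[
E=\max_{0\le l\le H}\ 2^{l-1}\min_{1\le e\le k}\ \max_{b\in B_{l,e}}f_b .
\]
Lemma~\ref{lem:cover}, applied to each spanner at level $l(j)$, gives $f_j\le R\cdot2^{1-l(j)}E=2Rp_jE$.

Now fix the query and let $F=\sum_{j\in U}f_j$. The quantity $\max_{b\in B_{l,e}}f_b$ is at most $\sum_{j\in G_{l,e}}f_j$, whose mean is $2^{-l}F$. By Markov's inequality it exceeds $2^{1-l}F$ with probability at most $1/2$, independently for different $e$. Thus $\Pr[E>F]\le(H+1)2^{-k}\le n^{-10}$.
\end{proof}

\section{Contrasts of the Functions in Table~\ref{tab:summary}}\label{app:examples}

Here $J=[-N,N]$, with $N=\lfloor n^\theta\rfloor$ and $0<\theta\le\beta$. Each function in the table has a bounded number of monotone pieces. Let $I_-=[-N,-\lceil N/2\rceil]$. For fixed $g$ and large $n$, the pair $(I_-,x)$ is a $g$-pair for every $x\in J$. We also use the bound $R_g\le\max f/\min f$ for positive $f$.

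\emph{Row 1.} Each function has the form $\psi(|P(x)|)$. Here $P$ is a polynomial of constant degree $e\geq1$, and $\psi\geq 0$ is nondecreasing with $\psi(\lambda y)\le\lambda^p\psi(y)$ for all $\lambda\ge1$ and a constant $p$. Let $(I,x)$ be a $g$-pair with $g\ge e$. Lagrange interpolation at $e+1$ points of $I$, spaced $\lfloor|I|/e\rfloor$ apart, gives
\[
|P(x)|\le(e+1)\big(2e(1+n^{1/g})\big)^e\max_I|P|.
\]
Hence $R_g=O(n^{ep/g})$, and $\rho=0$.

\emph{Rows 2 and 3.} The pair $(I_-,N)$ gives $R_g=\Omega(N^{p-p'})$. If $p'\le0$, this matches $\max f/\min f$. If $p'>0$, then $f_0\le f\le(1+N)^{p-p'}f_0$ for $f_0=(1+|x|)^{p'}$. The argument for row 1 applies to $f_0$, so $R_g=O(N^{p-p'}n^{p'/g})$.

\emph{Row 4.} The pair $(I_-,0)$ gives $R_g=\Omega(N^2)$, which matches $\max f/\min f$.

\emph{Row 5.} The pair $(I_-,N)$ gives a ratio that is infinite or superpolynomial in $n$.

\emph{Row 6.} We have $\max f/\min f=n^{2c}$. For $g>1/\theta$, take $I=[-N,-N+\lceil2Nn^{-1/g}\rceil]$ and $x=N$. This is a $g$-pair with ratio $n^{2c-o(1)}$.

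\medskip
In rows 2--5, Lemma~\ref{lem:gadget} can be replaced by a direct encoding. For binary vectors of dimension $d_0=O(\log n)$, put $\Delta=\lfloor N/d_0\rfloor$. Take $x=0$ in row 4, and $x=\lfloor\Delta/2\rfloor$ in the other rows. Use the query $(-\Delta a,1)$ and the key $(b,x)$. Orthogonal pairs score $x$, and all other pairs score in $[-N,-\Delta/2]$. The ratio of weights is at least $n^{\rho-o(1)}$ in rows 2--4, and superpolynomial in row 5. The proofs of Theorems~\ref{thm:lower} and~\ref{thm:normalized} apply with this ratio in place of $R_g$. They give the same exponents in dimension $d_0+1$, and hence in every dimension $\omega(\log n)$.

\section{Discussion of the Bound on Valleys}\label{app:valleys}

Under SETH, Corollary~\ref{cor:main} fails if the number of valleys grows with $n$, however slowly. Let $\nu(n)\le\log n$ tend to infinity, and let $J=[0,2\nu]$. Set $f=0$ on $\{2,4,\dots,2\nu\}$ and $f=1$ elsewhere. This function has $\nu$ valleys. Every interval of positive length contains an odd integer, so $R_g=1$ for all $g$.

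Take an OVP instance with $n$ vectors of dimension $c\log n$, and cut the coordinates into $\ell$ blocks, for a large constant $\ell$. Index new coordinates by a block together with a possible content of that block. Let the key of $b$ indicate its actual contents. Let the query of $a$ equal $2$ on the contents that intersect $a$, and $0$ elsewhere. The dimension is $O(n^{c/\ell})$, which is at most $n^\delta$ for large $\ell$.

The score is twice the number of blocks in which $a$ and $b$ intersect, and it lies in $J$ once $\nu\ge\ell$. Its weight is positive exactly when $\ip ab=0$. Any multiplicative approximation of full attention with $V=\mathbf 1$ therefore decides OVP. The time exponent is $2$, although $\rho=0$.

\end{document}
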